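\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bp}{\mathbf p}
\newcommand{\bk}{\mathbf k}
\newcommand{\bh}{\mathbf h}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
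\newcommand{\IC}{\mathbb C}
\newcommand{\IE}{\mathbb E}
\newcommand{\IL}{\mathbb L}
\newcommand{\IP}{\mathbb P}
\newcommand{\IR}{\mathbb R}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\mi}{\mathrm i}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\row}{\operatorname{row}}

\begin{document}

\title[TV-min and greedy pursuit under incoherence alone]
{TV-min for Randomly Rough Edges and Greedy Pursuit for Curved Edges under Incoherence Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Worst-case guarantees based on the mutual coherence $\mu$ stop at sparsity $s\sim\mu^{-1}$. For piecewise constant objects in two or more dimensions they therefore require about as many data as there are pixels. This paper shows that the coherence of a Fourier sampling set, with no other information about the set, guarantees stable recovery nearly up to $s\sim\mu^{-2}$ edge pixels in two situations.

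First, let an $m$-pixel object with Lipschitz edges be randomly deformed, with amplitude and correlation length equal to sufficiently large fixed numbers of pixels. If $\mu^2s\log^3m$ is small, total variation minimization (TV-min) recovers the deformed object with high probability. This follows from a theorem on constrained joint sparsity with dependent supports and arbitrary signs.

Second, with no randomness, a greedy pursuit recovers the band-limited image of any finite sum of homogeneous, smooth, positively curved bodies if $\mu\le s^{-1/2-\delta}$ and the grid is fine enough. In the plane the exponent $1/2$ is optimal for any method. Both results apply to inverse scattering in the Born approximation.
\end{abstract}
\maketitle

\section{Introduction}

Compressive sensing (CS) trades measurements for prior knowledge of sparsity. Let $Y=\bPhi X+E\in\IC^n$, where $X\in\IC^m$ has $s$ nonzero entries and the columns $\Phi_i$ of $\bPhi$ have unit length. Under the restricted isometry property (RIP), basis pursuit denoising (BPDN) recovers $X$ stably, and $n$ can be nearly proportional to $s$ \cite{Can,FR}.

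RIP is usually obtained by drawing $\bPhi$ at random. No efficient way is known to check it, at that sparsity, for a given set of measurements. What can be checked is the mutual coherence
\[
\mu(\bPhi)=\max_{i\ne j}|\Phi_i^*\Phi_j| .
\]
The classical guarantees in terms of $\mu$ hold for $s<(1+\mu^{-1})/2$ \cite{DE,Tro}. By the Welch bound, $\mu^2\ge 1/(2n)$ when $n\le m/2$, so they need $n\gtrsim\min(s^2,m)$. This is the square-root bottleneck.

The bottleneck is especially costly for piecewise constant objects. Pixelate the unit cube in $\IR^d$, $d\ge2$, with spacing $\ell$. There are $m=\ell^{-d}$ pixels, and the discrete gradient $\Delta V$ of a non-fractal object $V$ has $s\sim\ell^{1-d}$ nonzero rows. Thus $s^2\gtrsim m$, and the classical incoherence theory saves at most a constant factor.

Fannjiang \cite{F} treats TV-min as a problem of constrained joint sparsity (CJS). He proves an $\cO(\ep)$ bound on the gradient error at noise level $\ep$ under RIP. For greedy pursuit he proves the same bound, together with exact recovery of the edges, under $s\lesssim\mu^{-1}$. He also points out \cite[Remark 2]{F} why the usual way around the bottleneck is closed. The theory of Cand\`es and Plan \cite{CP} needs a uniformly random support and independent signs, and the gradient of a piecewise constant object has neither.

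We show that incoherence nevertheless suffices nearly up to $s\sim\mu^{-2}$. For a multi-vector $\bZ$ with $d$ columns write
\[
\|\bZ\|_{r,2}=\Big(\sum_i\|\row_i(\bZ)\|_2^r\Big)^{1/r},\qquad 1\le r\le\infty,
\]
so that $\|V\|_{\rm TV}=\|\Delta V\|_{1,2}$. Let $\bPhi$ be \emph{any} matrix of Fourier samples.

Our first result concerns rough edges. Take any object with Lipschitz edges and deform it by a random field whose amplitude is a sufficiently large fixed number of pixels. Let the correlation length be $R$ pixels, where $R$ is at least a constant. If
\begin{equation}\label{i1}
\mu^2\,s\,R^{d-1}\log^3m\le c,
\end{equation}
then with high probability the TV-minimizer $\hat V$ for the deformed, pixelated object $V$ satisfies
\begin{equation}\label{i2}
\|\hat V-V\|_{\rm TV}=\cO(\sqrt s\,\ep),\qquad \|\Delta\hat V-\Delta V\|_{\infty,2}=\cO(\ep).
\end{equation}
If the jumps exceed a constant multiple of $\ep$, thresholding finds the edges exactly, and least squares then gives gradient error $\cO(\ep)$ in the $2$-norm (Theorem \ref{thm:rough}).

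Our second result concerns curved edges and is deterministic. Let the object be a finite linear combination of indicator functions of smooth bodies with positive curvature. The Shepp-Logan phantom is an example. Let $V$ be its band-limited image on the grid. If $\delta>0$ and
\begin{equation}\label{i3}
\mu\le s^{-1/2-\delta},
\end{equation}
then, for every $M$ and all small enough $\ell$, a greedy pursuit gives
\begin{equation}\label{i4}
\|\Delta\hat V-\Delta V\|_{2,2}\le C\ep+\ell^M
\end{equation}
(Theorem \ref{thm:curved}). Here the data are those of the continuum object.

Three planar examples mark the limits (Proposition \ref{prop}). A disc can be invisible when $\mu=\cO(s^{-1/2})$. TV-min can fail on a square, whose edges are neither rough nor curved, already when $\mu=\cO(s^{-1})$. Finally, the general condition behind (\ref{i1}) is sharp up to logarithms.

The two proofs are different. For rough edges we cancel the interference among the edge pixels by placing dual weights on pixels that are \emph{not} edges. By the minimax theorem this is possible for all signs at once, provided the edge set does not align with the level sets of a certain convex family of vectors. Incoherence makes these level sets few. For curved edges we filter the data into about $\sqrt s$ directional channels. Each channel sees only about $\sqrt s$ edge pixels, and so lies below the bottleneck.

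\subsection{Comparison with existing theories}
The guarantees for TV-min in \cite{CRT,NW,KW,Poon,ADX} need nearly $\cO(s)$ data and cover every $s$-sparse gradient. They rely on RIP or on randomly drawn measurements. Random sampling is also used in \cite{OBJ}, for a low-rank method with algebraic edges. Our results restrict the object instead, and hold for every sampling set that passes a coherence test.

The average-case theories of Tropp \cite{Tro2} and of Cand\`es and Plan \cite{CP} allow a much larger $\mu$ than ours. In return they assume a bound on the operator norm of $\bPhi$, uniformly random supports and random signs. Ruetz and Schnass \cite{RS} allow non-uniform inclusion probabilities, and Bajwa, Duarte and Calderbank \cite{BDC} allow randomly chosen blocks of a fixed partition. See also \cite{CHJ}. These models do not describe interfaces. Theorem \ref{thm:bp} below assumes only a one-sided tail bound on the support, and nothing about the signs or the operator norm. Its proof uses Maurey's sampling argument \cite{Pis} at many scales, a device familiar from RIP estimates for random matrices \cite{HR}. Perturbing an arbitrary input slightly is the idea of smoothed analysis \cite{ST}.

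Specially constructed matrices have RIP beyond the bottleneck \cite{BDFKK,KM}. Those proofs use more than coherence. The deterministic Fourier schemes of \cite{LN} use $\cO(s^2\log m)$ samples, and those of \cite{BZI} are designed for particular structured supports.

Filtering Fourier data to obtain separately sparse edge images is the idea of Patel {\em et al.} \cite{PMG}, who use two directions. The closest work to our second result is that of Kutyniok and Lim \cite{KL}. They solve one sparse problem per direction and obtain nearly optimal approximation rates for cartoon images, from random samples with a specially designed directional density. Our filters have the parabolic scaling of \cite{SSS,CD}. The new point is that this scaling matches the bottleneck exactly, so that coherence can replace the design.

\subsection{Organization}
Section \ref{sec:bp} gives the guarantee for BPDN with dependent supports, and Section \ref{sec:omp} the guarantee for greedy pursuit. Sections \ref{sec:sc} and \ref{sec:samp} describe the scattering model and the sampling schemes. Section \ref{sec:pc} contains the results for piecewise constant objects. We conclude in Section \ref{sec:con}. The proofs are in the Appendices.

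\section{BPDN for CJS with dependent supports}\label{sec:bp}

Following \cite{F}, consider
\[
\bY=\varphi(\bX)+\bE,\qquad \cL\bX=0,\qquad \|\bE\|_{2,2}\le\ep,
\]
where $\bX\in\IC^{m\times d}$, $\varphi(\bX)=[\bPhi_1X_1,\ldots,\bPhi_dX_d]$ and $\cL$ is linear. The matrices $\bPhi_j\in\IC^{n\times m}$ are fixed, have unit columns, and have coherence at most $\mu$, where $\mu>0$. Let $\hat\bX$ be any solution of
\begin{equation}\label{bp}
\min\|\bZ\|_{1,2}\quad\text{s.t.}\quad\|\bY-\varphi(\bZ)\|_{2,2}\le\ep,\quad\cL\bZ=0 .
\end{equation}
The support of a multi-vector is the set of its nonzero rows, and $\bZ_S$ is $\bZ$ with the rows outside $S$ set to zero.

\begin{definition}
A random set $S\subseteq\{1,\ldots,m\}$ is \emph{$(p,b)$-loose} if for every fixed set $T$ and every $t\ge0$
\begin{equation}\label{loose}
\IP\big(|S\cap T|>p|T|+bt\big)\le e^{1-t}.
\end{equation}
\end{definition}

Roughly, $p$ bounds the chance that a given index is used, and $b$ is the number of indices that move together.

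\begin{theorem}\label{thm:bp}
For $0<p<1/2$ there are $c,C>0$, depending only on $p$ and $d$, with the following property. Let $m\ge3$, $b\ge1$, and let $s\le m$ be a positive integer. Suppose that $S$ is $(p,b)$-loose, that $|S|\le s$, and that
\begin{equation}\label{cond}
\mu^2\,s\,b\,\log^3m\le c .
\end{equation}
Then with probability at least $1-m^{-\log m}$ the following hold for all $\bX,\bE,\cL$ simultaneously.
\begin{itemize}
\item[(a)] $\|\hat\bX-\bX\|_{1,2}\le C\big(\|\bX_{S^c}\|_{1,2}+\sqrt s\,\ep\big)$.
\item[(b)] If $\supp\bX\subseteq S$, then $\|\hat\bX-\bX\|_{\infty,2}\le3\ep$. If also the nonzero rows of $\bX$ have norm greater than $6\ep$, then $\supp\bX$ is the set of rows of $\hat\bX$ of norm greater than $3\ep$.
\item[(c)] $\|\varphi(\bZ)\|_{2,2}\ge\frac14\|\bZ\|_{2,2}$ whenever $\supp\bZ\subseteq S$. Hence, if $\supp\bX\subseteq S$, least squares on $\supp\bX$ under the constraint $\cL$ has $2,2$-norm error at most $4\ep$.
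\end{itemize}
\end{theorem}

\begin{remark}\label{rem:any}
Parts (a) and (b) use only $\|\hat\bX\|_{1,2}\le\|\bX\|_{1,2}$ and $\|\varphi(\hat\bX-\bX)\|_{2,2}\le2\ep$.
\end{remark}

\begin{remark}
Looseness allows connected supports with long-range dependence. Let $S$ be the vertex set of a uniformly random up-right lattice path with given start and length. Given the path up to step $j-64$, its $j$th vertex takes any one value with probability at most $1/8$. Successive conditioning within each residue class of $j$ modulo $64$, followed by H\"older's inequality, gives $\IE e^{|S\cap T|/64}\le e^{1+|T|/256}$. So $S$ is $(1/4,64)$-loose.
\end{remark}

\begin{remark}
The theorem fails for $p>1/2$. Let the $m$ columns of $\bPhi$ be the vertices of a regular simplex, so that $\mu=1/(m-1)$. Choose $S$ by fair coin tosses. Then $S$ and $S^c$ are $(p,b)$-loose with $b$ depending only on $p$, but the vectors $1_S$ and $-1_{S^c}$ have the same data.
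\end{remark}

Theorem \ref{thm:bp} is proved in Appendix \ref{app:bp}.

\section{Greedy pursuit in frequency channels}\label{sec:omp}

From now on $N=1/\ell$ is an integer, $\IL=\{0,\ldots,N-1\}^d$ and $m=N^d$. For sequences on $\IZ^d$ and functions on $\IR^d$ put
\[
\cF Z(\xi)=\sum_{\bp}Z_\bp e^{\mi\xi\cdot\bp},\qquad \cF v(\xi)=\int v(x)e^{\mi\xi\cdot x}dx .
\]
A \emph{sampling set} is a list $\xi_1,\ldots,\xi_n\in[-\pi,\pi]^d$, with repetitions allowed. Its sensing matrix and coherence are
\[
\bPhi=\big(n^{-1/2}e^{\mi\xi_l\cdot\bp}\big)_{l\le n,\ \bp\in\IL},\qquad\mu=\mu(\bPhi).
\]
Let $\bX$ be a summable multi-vector with rows indexed by $\IZ^d$, and suppose that
\begin{equation}\label{data}
\row_l(\bY)=n^{-1/2}\cF\bX(\xi_l)+\row_l(\bE),\qquad\|\bE\|_{2,2}\le\ep .
\end{equation}

Fix a smooth radial function $\beta:\IR^d\to[0,1]$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$, such that $(1-\beta^2)^{1/2}$ is also smooth. Let $\Lambda\ge1$ and $\psi_0(\xi)=\beta(\Lambda\xi)$. The \emph{channels} are real continuous functions $\psi_1,\ldots,\psi_J$ on $[-\pi,\pi]^d$ with
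\[
\psi_0^2+\psi_1^2+\cdots+\psi_J^2=1 .
\]
Let $\Psi_a$ be the Fourier multiplier on square-summable sequences with symbol $\psi_a$.

Call a multi-vector \emph{thin} if it is supported in $\IL$ and has at most $c_0\Lambda^d$ nonzero rows in each cell $\Lambda(\bk+[0,1)^d)$, $\bk\in\IZ^d$. The constant $c_0>0$ depends only on $d$ and $\beta$ and is fixed in Appendix \ref{app:omp}. Let $\cT(\bZ)$ be a thin multi-vector nearest to $\bZ$ in the $2,2$-norm. It is obtained by keeping the largest rows of $\bZ_\IL$ in each cell.

\medskip
\begin{center}
\begin{tabular}{p{5.7in}}
\hline
\centerline{\textbf{Algorithm 1.} Channel pursuit}\\ \hline
Input: $\bPhi$, $\bY$, $\{\psi_a\}$, a channel sparsity $k$, a number of iterations $t$.\\
1) For $1\le a\le J$ and $1\le j\le d$, run $12k$ steps of Orthogonal Matching Pursuit (OMP) with matrix $\bPhi$ and data $(\psi_a(\xi_l)Y_{lj})_{l\le n}$. The result is column $j$ of $\bB_a$.\\
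2) Set $\bW=\sum_{a=1}^J\Psi_a\bB_a$.\\
3) Starting from $\bX^0=0$, iterate $\bX^{i+1}=\cT(\bW+\Psi_0^2\bX^i)$.\\
Output: $\bX^t$.\\ \hline
\end{tabular}
\end{center}
\medskip

All channels reuse the same $n$ samples. Step 3 is a local form of iterative hard thresholding \cite{BD}. It restores the low frequencies by the principle that a thin set cannot carry them \cite{DL}.

\begin{theorem}\label{thm:omp}
Suppose that $k\mu\le1/100$ and $13k\le m$. Suppose that, in the $1,2$-norm, $\bX$ is within $\tau$ of a thin multi-vector, and each $\Psi_a\bX$, $a\ge1$, is within $\tau$ of a multi-vector supported on $k$ points of $\IL$. Then
\[
\|\bX^t-\bX\|_{2,2}\le2^{-t}\|\bX\|_{2,2}+C(\ep+\sqrt J\,\tau)
\]
with an absolute constant $C$.
\end{theorem}

The coherence is compared with the sparsity of one channel, and the noise term does not grow with the number of channels. The proof is in Appendix \ref{app:omp}.

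\section{Application: inverse scattering}\label{sec:sc}

Let a plane wave of frequency $\omega$ and direction $\hat{\mathbf d}$ illuminate a medium governed by $\nabla^2u+\omega^2(1+v)u=0$. We assume throughout that $v$ has compact support in $(0,1)^d$. In the Born approximation, with the normalization of \cite{F}, the scattering amplitude in the direction $\hat{\mathbf r}$ is
\[
A(\hat{\mathbf r},\hat{\mathbf d},\omega)=\frac{\omega^2}{4\pi}\,\cF v\big(\omega(\hat{\mathbf d}-\hat{\mathbf r})\big).
\]
A measurement with $\omega(\hat{\mathbf d}-\hat{\mathbf r})=\xi/\ell$ thus gives $\ell^{-d}\cF v(\xi/\ell)$. We relate this to an array $V$ in one of two ways.

In the \emph{pixel model} of \cite{F}, the medium equals $V_\bp$ on the pixel centered at $\ell\bp$. Then $\ell^{-d}\cF v(\xi/\ell)$ is $\cF V(\xi)$ times a known product of sinc functions, which lies between $(2/\pi)^d$ and $1$.

In the \emph{continuum model}, the medium is not pixelated. Fix a function $\phi$ such that $\cF\phi$ is smooth, has compact support in $(-\pi,\pi)^d$, and satisfies $|\cF\phi|\le\cF\phi(0)=1$. The \emph{band-limited image} of $v$ is
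\begin{equation}\label{bl}
V_\bp=\int\phi(x)\,v(\ell(\bp-x))\,dx,\qquad\bp\in\IZ^d .
\end{equation}
Poisson summation gives $\cF V(\xi)=\cF\phi(\xi)\,\ell^{-d}\cF v(\xi/\ell)$ on $[-\pi,\pi]^d$.

In either model, multiplication by known factors brings the data to the form
\begin{equation}\label{y}
y_l=n^{-1/2}\cF V(\xi_l)+e_l,\qquad Y=(y_l),\qquad\|(e_l)\|_2\le\ep .
\end{equation}
Let $(\Delta_jV)_\bp=V_{\bp+\mathbf e_j}-V_\bp$ and $\Delta V=(\Delta_1V,\ldots,\Delta_dV)$. Multiplying $y_l$ by $e^{-\mi\xi_l\cdot\mathbf e_j}-1$, $j=1,\ldots,d$, gives data (\ref{data}) for $\bX=\Delta V$ at noise level $2\sqrt d\,\ep$.

Call an array \emph{admissible} if it is supported in $\{1,\ldots,N-1\}^d$. The gradient of an admissible $Z$ is supported in $\IL$, and with $\bPhi_j=\bPhi$ for all $j$,
\begin{equation}\label{grad}
\|\varphi(\Delta Z)\|_{2,2}\le2\sqrt d\,\|\bPhi Z\|_2 .
\end{equation}

\section{Sampling schemes}\label{sec:samp}

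Every sampling set can be realized in the two geometries of \cite{F}.

\medskip\noindent\textbf{I. Backward sampling.} For $\xi\ne0$ take $\hat{\mathbf d}=-\hat{\mathbf r}=\xi/|\xi|$ and $\omega=|\xi|/(2\ell)$. A sample at $\xi=0$ is taken in the forward direction.

\medskip\noindent\textbf{II. Forward sampling.} Fix one frequency $\omega\ge\pi\sqrt d/(2\ell)$. Put $z=\xi/(2\omega\ell)$, choose a unit vector $\mathbf e\perp\xi$, and take
\[
\hat{\mathbf d}=z+\sqrt{1-|z|^2}\,\mathbf e,\qquad\hat{\mathbf r}=-z+\sqrt{1-|z|^2}\,\mathbf e .
\]

The coherence is the maximum of $|n^{-1}\sum_le^{\mi\xi_l\cdot x}|$ over the nonzero $x\in\IL-\IL$, so it can be computed in $\cO(nm)$ operations. Nearly optimal coherence is also available in closed form \cite{Xu}. If $n>\max(N,d)$ is prime and
\begin{equation}\label{weil}
\xi_l\equiv\frac{2\pi}{n}(l,l^2,\ldots,l^d)\pmod{2\pi},\qquad l=1,\ldots,n,
\end{equation}
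then Weil's bound for exponential sums gives $\mu\le(d-1)/\sqrt n$.

\section{Piecewise constant objects}\label{sec:pc}

\subsection{Rough edges}
Let $v$ be locally constant outside a compact set $\Gamma\subset(0,1)^d$. Let $\Gamma^t$ be the closed $t$-neighborhood of $\Gamma$, and assume that for some $K\ge1$
\begin{equation}\label{nf}
\operatorname{vol}(\Gamma^t\cap Q)\le K\,t\,r^{d-1}\quad\text{for every cube $Q$ of side $r\ge t>0$.}
\end{equation}
This holds for finite unions of compact Lipschitz hypersurfaces. Corners, crossings and flat faces are allowed.

Fix a smooth $\chi:\IR^d\to[0,1]$, supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Let $\mathbf g_\bk$, $\bk\in\IZ^d$, be independent and uniform on $[-1,1]^d$. Define
\begin{equation}\label{def}
\bh(x)=w\sum_\bk\mathbf g_\bk\,\chi(x/R-\bk),\qquad V_\bp=v\big(\ell(\bp+\bh(\bp))\big),
\end{equation}
where the amplitude $w$ and the correlation length $R$ satisfy
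\begin{equation}\label{wR}
w\ge8K,\qquad R\ge2^{d+1}\sqrt d\,\|\nabla\chi\|_\infty\,w .
\end{equation}
Then $\bh$ has Lipschitz constant at most $1/2$. So the deformation is a diffeomorphism, and it moves each point by $\cO(w)$ pixels. We keep $w$ fixed and take $\ell$ so small that $V$ is always admissible. The data are (\ref{y}) for this $V$, in the pixel model. Let $\hat V$ solve
\begin{equation}\label{tv}
\min\|Z\|_{\rm TV}\quad\text{s.t.}\quad\|Y-\bPhi Z\|_2\le\ep,\quad Z\text{ admissible}.
\end{equation}

\begin{theorem}\label{thm:rough}
Assume (\ref{nf})--(\ref{wR}). There are $c,C>0$, depending only on $d,K,w$, such that the following holds for small $\ell$. If a fixed sampling set satisfies
\[
\mu^2\,(R/\ell)^{d-1}\log^3m\le c,
\]
then with probability at least $1-m^{-\log m}$, for every noise vector in (\ref{y}),
\[
\|\hat V-V\|_{\rm TV}\le C\ell^{(1-d)/2}\ep,\qquad\|\Delta\hat V-\Delta V\|_{\infty,2}\le6\sqrt d\,\ep .
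\]
For $d=2$ we also have $\|\hat V-V\|_2\le C\ep/\sqrt\ell$.

Suppose further that the nonzero rows of $\Delta V$ have norm greater than $12\sqrt d\,\ep$. Then, on the same event, the rows of $\Delta\hat V$ of norm greater than $6\sqrt d\,\ep$ form exactly $\supp\Delta V$. The least squares fit $\check V$ to $Y$, among admissible arrays with gradient supported there, satisfies $\|\Delta\check V-\Delta V\|_{2,2}\le8\sqrt d\,\ep$.
\end{theorem}

The proof is in Appendix \ref{app:rough}. Put $s=\ell^{1-d}$. For bounded $R$, the scheme (\ref{weil}) needs $n=\cO(s\log^3m)$ data. Smoother deformations also pass the bottleneck. For $\alpha>1$ and $R\sim\ell^{-1+1/\alpha}$, the displacement $\ell\bh(x/\ell)$ stays bounded in $C^\alpha$, and $n=\cO(s^{2-1/\alpha}\log^3m)$ suffices.

\subsection{Curved edges}
Now let
\begin{equation}\label{smooth}
v=\sum_{i=1}^Lv_i1_{D_i},\qquad v_i\in\IC,
\end{equation}
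where each $D_i$ is an open set with $C^\infty$ boundary and closure in $(0,1)^d$. The sets may overlap. Let $\nu$ be the outer normal. Assume that for some $K$ and some $0<\gamma\le d-1$,
\begin{equation}\label{gam}
\operatorname{area}\{y\in\partial D_i:\ |\nu(y)-(\nu(y)\cdot\theta)\theta|\le t\}\le Kt^\gamma
\end{equation}
for all $i$, all unit vectors $\theta$ and all $t>0$. For a convex body with positive Gaussian curvature the Gauss map is a diffeomorphism, so $\gamma=d-1$. For a plane curve whose curvature has only simple zeros, (\ref{gam}) holds with $\gamma=1/2$.

Given $0<\delta\le1$, set
\[
\Lambda=\ell^{-\delta/(2d+4)},\qquad k=\lceil\Lambda^{2d+3}\ell^{1-d+\gamma/2}\rceil,\qquad t=\lceil\log^2m\rceil .
\]
Let $\theta_1,\ldots,\theta_J$ be a maximal $\sqrt\ell$-separated set of unit vectors. Define the channels
\begin{equation}\label{chan}
\psi_a(\xi)=\frac{(1-\beta(\Lambda\xi)^2)^{1/2}\,\beta_a(\xi)}{(\sum_{a'}\beta_{a'}(\xi)^2)^{1/2}},\qquad\beta_a(\xi)=\beta\Big(\frac{\xi/|\xi|-\theta_a}{\sqrt\ell}\Big).
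\end{equation}
Apply Algorithm 1 to the gradient data of Section \ref{sec:sc}. Then enforce the curl-free constraint by letting $\hat V$ be the admissible array that minimizes $\|\Delta\hat V-\bX^t\|_{2,2}$.

\begin{theorem}\label{thm:curved}
Assume (\ref{smooth}) and (\ref{gam}), and let $V$ be the band-limited image (\ref{bl}). For every $0<\delta\le1$ and $M>0$ there is $\ell_0=\ell_0(v,\phi,\gamma,\delta,M)>0$ with the following property. For $\ell\le\ell_0$, every sampling set with
\[
\mu\le\ell^{\,d-1-\gamma/2+\delta}
\]
and all data (\ref{y}), we have
\[
\|\Delta\hat V-\Delta V\|_{2,2}\le C\ep+\ell^M,
\]
where $C$ depends only on $d$.
\end{theorem}

The proof is in Appendix \ref{app:curved}. For positive curvature the condition reads $\mu\le s^{-1/2}\ell^\delta$, and the scheme (\ref{weil}) needs $n=\cO(s\,\ell^{-2\delta})$ data.

\subsection{Limits of incoherence}

\begin{proposition}\label{prop}
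Let $d=2$ and let $\ell$ be small.
\begin{itemize}
\item[(i)] Let $v$ be the indicator of a disc of radius $1/4$. There is a sampling set with $\mu\le C\sqrt\ell$ such that $\cF v(\xi_l/\ell)=0$ for all $l$.
\item[(ii)] Let $V_\bp=1_{[1/4,3/4]^2}(\ell\bp)$. There is a sampling set with $\mu\le C\ell$ for which $V$ does not solve (\ref{tv}) with $\ep=0$.
\item[(iii)] Let $\eta>0$. Let $N$ and $q$ be powers of two with $2\le q\le N/32$, and let $b$ be an integer with $1\le b<N$. There are a $(1/4,4b)$-loose set $S\subset\IL$ of size $s=2q(b+1)$ and a sampling set with $\mu^2sb\le C_\eta\log m$ such that every realization of $S$ supports the gradient of an admissible $V\ne0$ with
\[
\|\varphi(\Delta V)\|_{2,2}\le\eta\|\Delta V\|_{2,2}.
\]
\end{itemize}
\end{proposition}

By (i), no method improves the exponent in Theorem \ref{thm:curved} for positively curved plane bodies. By (ii), the deformation cannot be omitted from Theorem \ref{thm:rough}. By (iii), condition (\ref{cond}) is sharp for Theorem \ref{thm:bp}(c) up to logarithms, even for Fourier matrices and curl-free objects. The proof is in Appendix \ref{app:prop}.

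\section{Conclusion}\label{sec:con}

For randomly rough edges and for smooth, positively curved edges, the mutual coherence certifies stable recovery from a number of Fourier data nearly proportional to the number of edge pixels. For these objects the gap in \cite{F} between $\cO(s)$ data under RIP and $\cO(s^2)$ data under incoherence closes, up to logarithms in the first case and an arbitrarily small power in the second.

Both results are asymptotic, and their application to scattering uses the Born approximation. Theorem \ref{thm:rough} is about the deformed object and makes no claim for the undeformed one. We have not determined the coherence that TV-min itself needs for smooth curved edges.

\appendix

\section{Proof of Theorem \ref{thm:bp}}\label{app:bp}

Increasing $p$ if necessary, assume $p\ge1/4$. Fix $\kappa>1$ with $q:=p\kappa^4<1/2$, and put $\rho=q/(1-q)<1$. Constants in this appendix depend only on $p$ and $d$.

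Let $\cH=I-\varphi^*\varphi$. This self-adjoint map acts on column $j$ by $I-\bPhi_j^*\bPhi_j$, whose entries have modulus at most $\mu$. Hence
\begin{equation}\label{H}
\|\cH\bZ\|_{\infty,2}\le\mu\|\bZ\|_{1,2}.
\end{equation}
Define
\[
\cA=\{\cH\bZ:\|\bZ\|_{1,2}\le1\},\qquad\Omega_\bA(\lambda)=\{i:\|\row_i(\bA)\|_2>\lambda\}.
\]
By (\ref{H}), $\Omega_\bA(\lambda)$ is empty for $\bA\in\cA$ and $\lambda\ge\mu$.

\begin{lemma}\label{lem:net}
For $0<\lambda\le\mu$ there is a family $\mathcal G_\lambda$ of index sets with
\[
\log|\mathcal G_\lambda|\le C_1\mu^2\lambda^{-2}\log^2m
\]
such that for every $\bA\in\cA$ some $T\in\mathcal G_\lambda$ satisfies $\Omega_\bA(\lambda)\subseteq T\subseteq\Omega_\bA(\lambda/\kappa)$.
\end{lemma}

\begin{proof}
The unit ball of $\|\cdot\|_{1,2}$ lies in the convex hull of the $4dm$ multi-vectors whose only nonzero entry is $\pm\sqrt{2d}$ or $\pm\mi\sqrt{2d}$. So each $\bA\in\cA$ is the mean of a random multi-vector taking values in a fixed set of at most $4dm$ elements, all with entries of modulus at most $\sqrt{2d}\,\mu$. Put
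\[
\tau=(1-1/\kappa)\lambda/2,\qquad t=\lceil8d^2\mu^2\tau^{-2}\log(8dm)\rceil,
\]
and let $\bA'$ be the average of $t$ independent copies.

By Hoeffding's inequality, each of the $2dm$ real coordinates of $\bA'-\bA$ exceeds $\tau/\sqrt{2d}$ in modulus with probability at most
\[
2\exp\big(-t\tau^2/(8d^2\mu^2)\big)\le1/(4dm).
\]
Thus some outcome has $\|\bA'-\bA\|_{\infty,2}\le\tau$. For this outcome $T=\Omega_{\bA'}(\lambda-\tau)$ has the required inclusions, since $\lambda-2\tau=\lambda/\kappa$. There are at most $(4dm)^t$ possible averages $\bA'$.
\end{proof}

\textbf{Step (i): the support does not align with any level set.} For $k\ge1$ put $\lambda_k=\mu\kappa^{-k}$ and
\[
t_k=\log|\mathcal G_{\lambda_k}|+1+k+\log^2m\le C\kappa^{2k}\log^2m .
\]
By (\ref{loose}) and a union bound,
\[
|S\cap T|\le p|T|+bt_k\qquad\text{for all }k\ge1,\ T\in\mathcal G_{\lambda_k},
\]
except with probability $\sum_ke^{-k-\log^2m}\le m^{-\log m}$. Fix such an $S$. The rest of the proof is deterministic.

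If $\lambda_k\le\lambda<\kappa\lambda_k$, Lemma \ref{lem:net} gives $T\in\mathcal G_{\lambda_k}$ with $\Omega_\bA(\lambda)\subseteq T\subseteq\Omega_\bA(\lambda/\kappa^2)$. Consequently, for all $\bA\in\cA$ and $\lambda>0$,
\[
|S\cap\Omega_\bA(\lambda)|\le p|\Omega_\bA(\lambda/\kappa^2)|+B\lambda^{-2},\qquad B=C_2b\mu^2\log^2m,
\]
where we take $C_2\ge1$. Since $|S|\le s\le4ps$, it follows that
\begin{equation}\label{lev}
|S\cap\Omega_\bA(\lambda)|\le p\min\big(4s,|\Omega_\bA(\lambda/\kappa^2)|\big)+\min(s,B\lambda^{-2}).
\end{equation}

\textbf{Step (ii): comparison with rows outside the support.} For $r=1,2$ let
\[
[\bA]_r=\max\{\|\bA_T\|_{r,2}:\ T\subseteq S^c,\ |T|\le4s\}.
\]
The integral $\int_0^\infty r\lambda^{r-1}\min(4s,|\Omega_\bA(\lambda)|)\,d\lambda$ is the sum of the $r$th powers of the $4s$ largest row norms of $\bA$. It is therefore at most $\|\bA_S\|_{r,2}^r+[\bA]_r^r$. Multiplying (\ref{lev}) by $r\lambda^{r-1}$ and integrating over $(0,\mu)$, we obtain
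\[
\|\bA_S\|_{r,2}^r\le q\big(\|\bA_S\|_{r,2}^r+[\bA]_r^r\big)+I_r,\qquad I_r=\int_0^\mu r\lambda^{r-1}\min(s,B\lambda^{-2})\,d\lambda .
\]
Split the last integral at $\sqrt{B/s}$ and use $B\ge\mu^2$. This gives $I_1\le2\sqrt{Bs}$ and $I_2\le B\log(es)$. With $\eta=4\sqrt{Bs\log(es)}$ we conclude that for all $\bA\in\cA$
\begin{equation}\label{comp}
\|\bA_S\|_{1,2}\le\rho[\bA]_1+\eta,\qquad\|\bA_S\|_{2,2}\le[\bA]_2+\eta/\sqrt s .
\end{equation}
By (\ref{cond}), $\eta^2\le32C_2c$. Choose $c$ so small that $\eta\le(1-\rho)/4$.

\textbf{Step (iii): cancelling the interference.} Consider the compact convex sets
\begin{align*}
\cK_1&=\{\bU:\ \bU_S=0,\ \|\bU\|_{\infty,2}\le\rho,\ \|\bU\|_{1,2}\le4s\},\\
\cK_2&=\{\bU:\ \bU_S=0,\ \|\bU\|_{2,2}\le1,\ \|\bU\|_{1,2}\le2\sqrt s\}.
\end{align*}
Let $\bF$ be supported in $S$, with $\|\bF\|_{\infty,2}\le1$ if $r=1$ and $\|\bF\|_{2,2}\le1$ if $r=2$. By the minimax theorem,
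\begin{equation}\label{mm}
\min_{\bU\in\cK_r}\|\cH(\bF+\bU)\|_{\infty,2}
=\max_{\bA\in\cA}\ \min_{\bU\in\cK_r}\Re\langle\bF+\bU,\bA\rangle\le\eta\,s^{(1-r)/2}.
\end{equation}
To see the inequality, note first that $\Re\langle\bF,\bA\rangle\le\|\bA_S\|_{r,2}$. Next, take $\bU$ opposite to $\bA$ on the set $T$ that attains $[\bA]_r$. With the largest permitted row norms for $r=1$, or unit norm for $r=2$, this gives $\langle\bU,\bA\rangle=-\rho[\bA]_1$ or $-[\bA]_2$ respectively. Now apply (\ref{comp}).

Let $\bW=\bF+\bU$ for a minimizer $\bU$ in (\ref{mm}). For every $\bZ$,
\begin{align}
|\langle\bW,\bZ\rangle|&\le\|\varphi(\bW)\|_{2,2}\|\varphi(\bZ)\|_{2,2}+\|\cH\bW\|_{\infty,2}\|\bZ\|_{1,2},\label{w1}\\
\|\varphi(\bW)\|_{2,2}^2&\le\|\bW\|_{2,2}^2+\|\cH\bW\|_{\infty,2}\|\bW\|_{1,2}.\label{w2}
\end{align}

\textbf{Step (iv): the error bounds.} Let $\bD=\hat\bX-\bX$, so that $\|\varphi(\bD)\|_{2,2}\le2\ep$. Take $r=1$ and let $\bF$ be $\bD_S$ with its nonzero rows normalized. Then $\|\bW\|_{2,2}^2\le\|\bW\|_{1,2}\le5s$, and (\ref{w2}) gives $\|\varphi(\bW)\|_{2,2}^2\le10s$. By (\ref{w1}),
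\[
\|\bD_S\|_{1,2}-\rho\|\bD_{S^c}\|_{1,2}\le2\sqrt{10s}\,\ep+\eta\|\bD\|_{1,2}.
\]
On the other hand, $\|\hat\bX\|_{1,2}\le\|\bX\|_{1,2}$ and the triangle inequality give
\[
\|\bD_{S^c}\|_{1,2}\le\|\bD_S\|_{1,2}+2\|\bX_{S^c}\|_{1,2}.
\]
Together these yield
\[
(1-\rho-2\eta)\|\bD_S\|_{1,2}\le2\|\bX_{S^c}\|_{1,2}+2\sqrt{10s}\,\ep .
\]
Since $1-\rho-2\eta\ge(1-\rho)/2$, part (a) follows with $C$ depending only on $\rho$.

For (b), write $\bD=\varphi^*\varphi(\bD)+\cH\bD$. The columns of the $\bPhi_j$ have unit length, so each row of the first term has norm at most $2\ep$. By (\ref{H}) and (a), each row of the second has norm at most $C\mu\sqrt s\,\ep$. This is at most $\ep$ after decreasing $c$. The statement on thresholding follows.

For (c), let $\bZ$ be supported in $S$ with $\|\bZ\|_{2,2}=1$. Take $r=2$ and $\bF=\bZ$. Then $\|\bW\|_{2,2}^2\le2$ and $\|\bW\|_{1,2}\le3\sqrt s$, so (\ref{w2}) gives $\|\varphi(\bW)\|_{2,2}^2\le2+3\eta\le4$. By (\ref{w1}),
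\[
1=\langle\bW,\bZ\rangle\le2\|\varphi(\bZ)\|_{2,2}+\eta,
\]
and hence $\|\varphi(\bZ)\|_{2,2}\ge1/4$. Finally, the image under $\varphi$ of the least squares error is an orthogonal projection of $\bE$, so it has norm at most $\ep$. \qed

\section{Proof of Theorem \ref{thm:omp}}\label{app:omp}

We use Zhang's theorem \cite{Zha} in the form \cite[Theorem 6.25]{FR}. Suppose that the restricted isometry constant of $\bPhi$ of order $13k$ is at most $\delta_*<1/6$. If $X$ is $k$-sparse, then $12k$ steps of OMP on $\bPhi X+E$ leave a residual of norm at most $C(\delta_*)\|E\|_2$.

By Gershgorin's theorem we can take $\delta_*=0.13$. The error of OMP is $13k$-sparse, so it also has norm at most $C\|E\|_2$.

Let $\bX_a'$ be the $k$-row sparse approximation of $\Psi_a\bX$, and let $\bE_a$ have rows $\psi_a(\xi_l)\row_l(\bE)$. The data in channel $a$ differ from $\bPhi\bX_a'$ by at most $\|\bE_a\|_{2,2}+\tau$ in the $2,2$-norm. Thus
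\[
\|\bB_a-\Psi_a\bX\|_{2,2}\le C(\|\bE_a\|_{2,2}+\tau).
\]
Since $\sum_a\psi_a^2\le1$, we have $\sum_a\|\bE_a\|_{2,2}^2\le\ep^2$. For the same reason, Plancherel's theorem and the Cauchy-Schwarz inequality give $\|\sum_a\Psi_a\bZ_a\|_{2,2}^2\le\sum_a\|\bZ_a\|_{2,2}^2$ for any $\bZ_a$. With $P=\Psi_0^2$ it follows that
\begin{equation}\label{high}
\|\bW-(I-P)\bX\|_{2,2}\le\sigma:=C(\ep+\sqrt J\,\tau).
\end{equation}

The operator $P$ satisfies $0\le P\le I$. It is convolution with $\Lambda^{-d}G(\bp/\Lambda)$, where $G$ is the Schwartz function with $\cF G=\beta^2$. If $\bZ$ is a difference of two thin multi-vectors, Schur's test on its support gives
\[
\|P\bZ\|_{2,2}^2\le\langle P\bZ,\bZ\rangle\le2c_0\Big(\sum_{\bk\in\IZ^d}\ \sup_{\bk+[-1,1]^d}|G|\Big)\|\bZ\|_{2,2}^2 .
\]
Fix $c_0$ so that the right side is at most $\|\bZ\|_{2,2}^2/16$.

Let $\bX'$ be the thin approximation of $\bX$. Since $\cT$ selects a nearest thin multi-vector, $\|\cT(\bZ)-\bX'\|_{2,2}\le2\|\bZ-\bX'\|_{2,2}$ for all $\bZ$. Moreover,
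\[
\bW+P\bX^i-\bX'=\big(\bW-(I-P)\bX\big)+(I-P)(\bX-\bX')+P(\bX^i-\bX').
\]
By (\ref{high}),
\[
\|\bX^{i+1}-\bX'\|_{2,2}\le2(\sigma+\tau)+\tfrac12\|\bX^i-\bX'\|_{2,2}.
\]
Hence $\|\bX^t-\bX'\|_{2,2}\le2^{-t}\|\bX'\|_{2,2}+4(\sigma+\tau)$, and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:rough}}\label{app:rough}

Let
\[
S=\{\bp\in\IL:\ \ell(\bp+\bh(\bp))\in\Gamma^{2\ell}\}.
\]
Neighboring pixels sample $v$ at points at most $3\ell/2$ apart. If $\bp\notin S$, the segments from the sample point of $\bp$ to those of its neighbors miss $\Gamma$. Hence $\supp\Delta V\subseteq S$.

Given $\bp$, choose $\bk$ with $\chi(\bp/R-\bk)=1$ and condition on all the variables except $\mathbf g_\bk$. Then $\ell(\bp+\bh(\bp))$ is uniform on a cube of side $2w\ell$. By (\ref{nf}),
\[
\IP(\bp\in S)\le K/w\le1/8 .
\]

If $\bp\in S$, the whole pixel at $\ell\bp$ lies within $C_dw\ell$ of $\Gamma$. Comparing volumes by (\ref{nf}), we find for every outcome
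\[
|S|\le s:=\lceil C\ell^{1-d}\rceil,\qquad|S\cap Q_\bk|\le b_0:=CR^{d-1},
\]
where $Q_\bk=R(\bk+[0,1)^d)$ and $C=C(d,K,w)\ge1$. For small $\ell$ we have $s\le m$.

Fix $T\subseteq\IL$ and let $n_\bk=|S\cap T\cap Q_\bk|$. Since $e^x\le1+2x$ on $[0,1]$,
\[
\IE e^{n_\bk/b_0}\le\exp\big(|T\cap Q_\bk|/(4b_0)\big).
\]
The variable $n_\bk$ depends only on the $\mathbf g_{\bk'}$ with $\bk'\in\bk+\{0,1\}^d$. So the $n_\bk$ are independent within each of the $2^d$ classes of $\bk$ modulo $2$. With $b=2^db_0$, H\"older's inequality over the classes gives
\begin{equation}\label{mgf}
\IE e^{|S\cap T|/b}\le e^{|T|/(4b)}.
\end{equation}
By Markov's inequality, $S$ is $(1/4,b)$-loose.

Theorem \ref{thm:bp} therefore applies. We have $\|\hat V\|_{\rm TV}\le\|V\|_{\rm TV}$, and (\ref{grad}) gives $\|\varphi(\Delta\hat V-\Delta V)\|_{2,2}\le4\sqrt d\,\ep$. By Remark \ref{rem:any}, parts (a) and (b) hold at noise level $2\sqrt d\,\ep$. This gives the two error bounds and the recovery of the edges. The least squares fit satisfies $\|\bPhi(\check V-V)\|_2\le\ep$, so (\ref{grad}) and part (c) give its bound.

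Finally, let $d=2$ and $Z=\hat V-V$. Then $|Z_\bp|$ is at most the sum of $|\Delta_jZ|$ along the line through $\bp$ in direction $j$, for $j=1,2$. Multiplying these two bounds and summing over $\bp$ gives $\|Z\|_2^2\le\|\Delta_1Z\|_1\|\Delta_2Z\|_1\le\|Z\|_{\rm TV}^2$. \qed

\section{Proof of Theorem \ref{thm:curved}}\label{app:curved}

Call a quantity \emph{negligible} if it is $\cO(\ell^M)$ for every $M$, uniformly over the channels. Until the last step, constants may depend on $v,\phi,\gamma,\delta$. They never depend on the sampling set. Note that $\Lambda$ is a fixed positive power of $1/\ell$ and that $\Lambda^2\sqrt\ell\to0$. We verify the hypotheses of Theorem \ref{thm:omp} for $\bX=\Delta V$ with negligible $\tau$.

\textbf{Step (i): thinness.} Let $\Gamma=\bigcup_i\partial D_i$ and $d_\bp=\operatorname{dist}(\bp,\Gamma/\ell)$. We have
\[
(\Delta_jV)_\bp=\int\big(\phi(x+\mathbf e_j)-\phi(x)\big)\,v(\ell(\bp-x))\,dx .
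\]
The kernel is a Schwartz function with mean zero, and $v(\ell(\bp-x))$ is constant for $|x|<d_\bp$. So $|(\Delta_jV)_\bp|\le C_M(1+d_\bp)^{-M}$ for every $M$. The rows with $d_\bp>\sqrt\Lambda$ thus have negligible $1,2$-norm. For small $\ell$ the other rows lie in $\IL$, and each cell contains $\cO(\Lambda^{d-1/2})\le c_0\Lambda^d$ of them.

\textbf{Step (ii): a boundary integral for one channel.} Fix a channel $a$ and a column $j$. By linearity we treat one body $v=1_D$ at a time. Write $\theta=\theta_a$ and $x^\perp=x-(x\cdot\theta)\theta$. The divergence theorem, applied to the field $\theta e^{\mi\xi\cdot y/\ell}$, gives
\begin{equation}\label{bd}
\cF(\Psi_a\Delta_jV)(\xi)=g(\xi)\,\ell^{1-d}\int_{\partial D}e^{\mi\xi\cdot y/\ell}\,\theta\cdot\nu(y)\,d\sigma(y),
\end{equation}
where $d\sigma$ is surface measure and
\[
g(\xi)=\frac{\psi_a(\xi)\,(e^{-\mi\xi\cdot\mathbf e_j}-1)\,\cF\phi(\xi)}{\mi\,\theta\cdot\xi}.
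\]
The function $g$ is smooth with compact support in $(-\pi,\pi)^d$. On its support $|\xi|\ge1/\Lambda$ and $|\xi/|\xi|-\theta|\le2\sqrt\ell$. The angular factor in (\ref{chan}) is a function of $\xi^\perp/(\sqrt\ell\,\theta\cdot\xi)$, with support and derivatives bounded uniformly in $a$ and $\ell$. Therefore
\begin{equation}\label{sym}
|(\theta\cdot\nabla)^r\,\partial_{\xi^\perp}^\alpha g|\le C_{r,\alpha}\,\Lambda^{1+r+|\alpha|}\,\ell^{-|\alpha|/2}.
\end{equation}
Put $\varrho=\Lambda\sqrt\ell$. Split the integral in (\ref{bd}) by inserting the factors $1-\beta(\nu^\perp/\varrho)$ and $\beta(\nu^\perp/\varrho)$.

\textbf{Step (iii): edges with other directions are negligible.} On the support of the first factor, $|\nu^\perp|\ge\varrho$. The number $|\nu^\perp|$ is also the length of the component of $\theta$ tangent to $\partial D$. So for $\xi\in\supp g$ and small $\ell$, the function $f(y)=y\cdot\xi/|\xi|$ has tangential gradient
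\[
|\nabla f|\ge\varrho-2\sqrt\ell\ge\varrho/2
\]
there. The phase in (\ref{bd}) is $\lambda f$ with $\lambda=|\xi|/\ell\ge1/(\Lambda\ell)$.

Derivatives of order $r$ of the amplitude are $\cO(\varrho^{-r})$, and those of the field $\nabla f/|\nabla f|^2$ are $\cO(\varrho^{-1-r})$. Integrating by parts $M$ times along this field bounds the integral by
\[
C_M(\lambda\varrho^2)^{-M}\le C_M\Lambda^{-M}.
\]
A fixed number of $\xi$-derivatives only inserts powers of $y/\ell$ in the amplitude and derivatives of $g$ in front. Hence this part of (\ref{bd}) is negligible together with its derivatives up to order $d+1$. Its Fourier coefficients therefore have negligible $1$-norm.

\textbf{Step (iv): the remaining edges occupy few pixels.} Let $\Gamma_\theta=\{y\in\partial D:|\nu^\perp(y)|\le2\varrho\}$, and define $G$ on $\IR^d$ by $\cF G=g$. The second part of (\ref{bd}) is the transform of the sequence
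\begin{equation}\label{seq}
\bp\mapsto\ell^{1-d}\int_{\Gamma_\theta}G(\bp-y/\ell)\,\beta(\nu^\perp/\varrho)\,\theta\cdot\nu\,d\sigma(y).
\end{equation}
By (\ref{sym}) and integration by parts,
\[
|G(x)|\le C_M\Lambda\big(1+|x\cdot\theta|/\Lambda+\sqrt\ell\,|x^\perp|/\Lambda\big)^{-M}.
\]
So (\ref{seq}) has negligible $1$-norm outside $\Gamma_\theta/\ell+\Pi$, where
\[
\Pi=\{x:\ |x\cdot\theta|\le\Lambda^2,\ |x^\perp|\le\Lambda^2/\sqrt\ell\}.
\]
For small $\ell$, the number of lattice points in this set is at most $\ell^{-d}\operatorname{vol}(\Gamma_\theta+2\ell\Pi)$.

Let $y\in\Gamma_\theta$ and $u\in2\ell\Pi$. Then
\[
|u|\le4\Lambda^2\sqrt\ell,\qquad|u\cdot\nu(y)|\le2\Lambda^2\ell+4\Lambda^2\sqrt\ell\,\varrho\le6\Lambda^3\ell .
\]
By Taylor expansion of the signed distance to $\partial D$, the point $y+u$ lies within $C\Lambda^4\ell$ of $\partial D$. Its nearest boundary point $y'$ is within $2|u|$ of $y$, so $|\nu^\perp(y')|\le C\Lambda^2\sqrt\ell$. Using normal coordinates and (\ref{gam}), we bound the number of lattice points by
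\[
C\ell^{-d}\cdot\Lambda^4\ell\cdot(\Lambda^2\sqrt\ell)^\gamma\le C\Lambda^{2d+2}\ell^{1-d+\gamma/2}.
\]
This set of points does not depend on the column $j$. For small $\ell$, its union over the $L$ bodies lies in $\IL$ and has at most $k$ elements.

\textbf{Step (v): conclusion.} We have $k\mu\le2\Lambda^{2d+3}\ell^\delta=2/\Lambda\to0$ and $k/m\to0$, so Theorem \ref{thm:omp} applies. Both $J$ and $\|\Delta V\|_{2,2}$ are bounded by powers of $1/\ell$, while $\tau$ and $2^{-t}$ are negligible. Thus $\|\bX^t-\Delta V\|_{2,2}$ is at most $C\sqrt d\,\ep$ plus a negligible term, with $C$ absolute.

Let $V'$ be the restriction of $V$ to $\{1,\ldots,N-1\}^d$. Since $v$ has compact support in $(0,1)^d$, the norm $\|V-V'\|_2$ is negligible. Now $\Delta\hat V$ is the orthogonal projection of $\bX^t$ onto a subspace containing $\Delta V'$. Hence $\|\Delta\hat V-\Delta V'\|_{2,2}\le\|\bX^t-\Delta V'\|_{2,2}$, and the theorem follows. \qed

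\section{Proof of Proposition \ref{prop}}\label{app:prop}

\textbf{(i).} The function $\cF v(\xi/\ell)$ vanishes on the circles $|\xi|=r_i$, where the $r_i/(4\ell)$ are the positive zeros of the Bessel function $J_1$. Both $r_1$ and the gaps $r_{i+1}-r_i$ are comparable to $\ell$.

Let $r\theta$, with $|\theta|=1$, be uniform on $[-\pi,\pi]^2$. Let $\tilde r$ be the largest $r_i\le r$, or $r_1$ if there is none. Then $\tilde r\theta$ lies in the square. Fix a nonzero $x\in\IL-\IL$, and note that $\IE e^{\mi r\theta\cdot x}=0$.

For each $r$ the possible $\theta$ form a set $\Theta_r$ of at most four arcs. Van der Corput's lemma gives
\[
\Big|\frac{d}{dt}\int_{\Theta_r}e^{\mi t\theta\cdot x}\,d\theta\Big|\le C|x|\,(t|x|)^{-1/2}.
\]
For $r\ge r_1$, integrate this over $t\in[\tilde r,r]$. The interval has length $\cO(\ell)$, and on it $t$ is comparable to $r$. The event $r<r_1$ has probability $\cO(\ell^2)$. Thus
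\[
|\IE e^{\mi\tilde r\theta\cdot x}|\le C\ell^2+C\ell|x|^{1/2}\int_0^{\sqrt2\pi}r^{1/2}\,dr\le C\sqrt\ell .
\]
By Hoeffding's inequality and a union bound over $x$, a list of $\lceil C\ell^{-1}\log(1/\ell)\rceil$ independent copies of $\tilde r\theta$ has coherence $\cO(\sqrt\ell)$ with positive probability.

\textbf{(ii).} Let $f=1_{[1/4,3/4]}$ on $[0,1]$. Smooth its two jumps, approximate in $C^1$ by a trigonometric polynomial, and subtract the value at $0$. This gives a real $1$-periodic trigonometric polynomial $Q$, of some fixed degree $M$, with
\[
Q(0)=0,\qquad\int_0^1|Q'|\le3,\qquad\int_0^1|f-Q|\le1/100 .
\]
Put $g=f-Q$ and $V'_\bp=g(\ell p_1)g(\ell p_2)$ on $\IL$. This array is admissible.

Sample at all $2\pi\ell(k_1,k_2)$ with $-N/2<k_j\le N/2$ and $|k_1|,|k_2|>M$. Then $\mu\le(2M+1)/(N-2M-1)$. The discrete Fourier transform of $(Q(\ell p))_{0\le p<N}$ vanishes for $|k|>M$, so $\bPhi V'=\bPhi V$. Since $g$ has variation at most $5$, for large $N$
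\[
\|V'\|_{\rm TV}\le10\sum_{p=0}^{N-1}|g(\ell p)|\le N/5<N-2\le\|V\|_{\rm TV}.
\]

\textbf{(iii).} For $0\le j<q$ choose $r_j$ independently and uniformly from $\{32j+2,\ldots,32j+17\}$. Let
\[
S=\bigcup_j\ \{0,\ldots,b\}\times\{r_j-1,r_j\}.
\]
The blocks are independent and have at most $4b$ points each, and every pixel belongs to $S$ with probability at most $1/8$. The calculation leading to (\ref{mgf}), with a single class, shows that $S$ is $(1/4,4b)$-loose.

Let $\mathcal D$ be the $N$ multiples of $2\pi/N$ in $(-\pi,\pi]$. By Hoeffding's inequality there is a list $\Xi$ of $q/2$ elements of $\mathcal D$ with
\[
\Big|\frac2q\sum_{\zeta\in\Xi}e^{\mi\zeta x}\Big|\le C\sqrt{\frac{\log N}{q}}\qquad\text{for all integers }0<|x|<N .
\]
Fix $\lambda\ge1$. For $\zeta_1\in\mathcal D$ with $|\zeta_1|>\lambda/b$, sample at all $(\zeta_1,\zeta_2)$ with $\zeta_2\in\mathcal D$. For the other $\zeta_1\in\mathcal D$, sample only at $\zeta_2\in\Xi$, repeating each sample $2N/q$ times.

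Columns for distinct pixels with the same second coordinate are orthogonal. For any other pair, only the $\zeta_1$ of the second kind contribute to the inner product, and these make up a fraction $\cO(\lambda/b)$ of $\mathcal D$. Hence
\[
\mu\le\frac{C\lambda}{b}\sqrt{\frac{\log N}{q}},\qquad\mu^2sb\le C\lambda^2\log m .
\]

For any outcome, counting dimensions gives a nonzero sequence $u$, supported on the $q$ points $r_j$, with $\cF u=0$ on $\Xi$. Let $f=1_{\{1,\ldots,b\}}$ and $V_\bp=f_{p_1}u_{p_2}$. Then $V$ is admissible, $\supp\Delta V\subseteq S$, and $\|\Delta V\|_{2,2}^2\ge2b\|u\|_2^2$. By (\ref{grad}) and $|\cF f(\zeta)|\le\pi/|\zeta|$,
\[
\|\varphi(\Delta V)\|_{2,2}^2\le\frac{8\|u\|_2^2}{N}\sum_{\zeta\in\mathcal D,\ |\zeta|>\lambda/b}|\cF f(\zeta)|^2\le\frac{Cb}{\lambda}\|u\|_2^2 .
\]
Taking $\lambda$ large in terms of $\eta$ completes the proof. \qed

\begin{thebibliography}{99}

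\bibitem{ADX} B. Adcock, N. Dexter and Q. Xu, Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging, arXiv:2009.08555.

\bibitem{BDC} W. U. Bajwa, M. F. Duarte and R. Calderbank, Conditioning of random block subdictionaries with applications to block-sparse recovery and regression, {\em IEEE Trans. Inform. Theory} {\bf 61} (2015).

\bibitem{BZI} S. Bittens, R. Zhang and M. A. Iwen, A deterministic sparse FFT for functions with structured Fourier sparsity, arXiv:1705.05256.

\bibitem{BD} T. Blumensath and M. E. Davies, Iterative hard thresholding for compressed sensing, {\em Appl. Comput. Harmon. Anal.} {\bf 27} (2009).

\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, {\em Duke Math. J.} {\bf 159} (2011).

\bibitem{CHJ} R. Calderbank, S. Howard and S. Jafarpour, Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property, arXiv:0910.1943.

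\bibitem{Can} E. J. Cand\`es, The restricted isometry property and its implications for compressed sensing, {\em C. R. Math. Acad. Sci. Paris} {\bf 346} (2008).

\bibitem{CD} E. J. Cand\`es and D. L. Donoho, New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities, {\em Comm. Pure Appl. Math.} {\bf 57} (2004).

\bibitem{CP} E. J. Cand\`es and Y. Plan, Near-ideal model selection by $\ell_1$ minimization, {\em Ann. Statist.} {\bf 37} (2009).

\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, {\em IEEE Trans. Inform. Theory} {\bf 52} (2006).

\bibitem{DE} D. L. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, {\em Proc. Natl. Acad. Sci. USA} {\bf 100} (2003).

\bibitem{DL} D. L. Donoho and B. F. Logan, Signal recovery and the large sieve, {\em SIAM J. Appl. Math.} {\bf 52} (1992).

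\bibitem{F} A. Fannjiang, TV-min and greedy pursuit for constrained joint sparsity and application to inverse scattering, arXiv:1205.3834.

\bibitem{FR} S. Foucart and H. Rauhut, {\em A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{HR} I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, arXiv:1507.01768.

\bibitem{KW} F. Krahmer and R. Ward, Stable and robust sampling strategies for compressive imaging, arXiv:1210.2380.

\bibitem{KM} C. K\"ummerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.

\bibitem{KL} G. Kutyniok and W.-Q Lim, Optimal compressive imaging of Fourier data, arXiv:1510.05029.

\bibitem{LN} Y. Li and V. Nakos, Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee, arXiv:1903.00995.

\bibitem{NW} D. Needell and R. Ward, Near-optimal compressed sensing guarantees for total variation minimization, arXiv:1210.3098.

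\bibitem{OBJ} G. Ongie, S. Biswas and M. Jacob, Convex recovery of continuous domain piecewise constant images from non-uniform Fourier samples, arXiv:1703.01405.

\bibitem{PMG} V. M. Patel, R. Maleh, A. C. Gilbert and R. Chellappa, Gradient-based image recovery methods from incomplete Fourier measurements, {\em IEEE Trans. Image Process.} {\bf 21} (2012).

\bibitem{Pis} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, {\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Poon} C. Poon, On the role of total variation in compressed sensing, arXiv:1407.5339.

\bibitem{RS} S. Ruetz and K. Schnass, Submatrices with nonuniformly selected random supports and insights into sparse approximation, {\em SIAM J. Matrix Anal. Appl.} {\bf 42} (2021).

\bibitem{SSS} A. Seeger, C. D. Sogge and E. M. Stein, Regularity properties of Fourier integral operators, {\em Ann. of Math.} {\bf 134} (1991).

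\bibitem{ST} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, {\em J. ACM} {\bf 51} (2004).

\bibitem{Tro} J. A. Tropp, Greed is good: algorithmic results for sparse approximation, {\em IEEE Trans. Inform. Theory} {\bf 50} (2004).

\bibitem{Tro2} J. A. Tropp, On the conditioning of random subdictionaries, {\em Appl. Comput. Harmon. Anal.} {\bf 25} (2008).

\bibitem{Xu} Z. Xu, Deterministic sampling of sparse trigonometric polynomials, {\em J. Complexity} {\bf 27} (2011).

\bibitem{Zha} T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, {\em IEEE Trans. Inform. Theory} {\bf 57} (2011).

\end{thebibliography}

\end{document}
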